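# A Gaussian-smoothed proximal barrier method for monotone polynomial variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a variational inequality over a compact convex set $X\subset\mathbb R^n$ with an $\eta$-self-concordant barrier. Its map is an explicitly given polynomial of degree $d$, monotone on $X$, and need not be compatible with the barrier. We give a deterministic barrier method which, started near the analytic center, finds an $\varepsilon$-solution in $\tilde O(n^{1/3}\sqrt\eta\,\log(1/\varepsilon))$ iterations. If the map is monotone on all of $\mathbb R^n$, or on a sufficiently large neighborhood of $X$, the bound becomes $\tilde O((\sqrt\eta+n^{1/3})\log(1/\varepsilon))$. For $\eta\ge n^{2/3}$, this is the classical bound for a linear objective. The hidden factors are polynomial in $d$ and $\log(2n\eta)$. An iteration uses a bounded number of $n\times n$ matrix operations, barrier evaluations, and Gaussian averages of the map, which are computed exactly from its coefficients. In contrast, deterministic methods that only evaluate the map and its derivative at points need $\Omega(n)$ evaluations for cubic maps on a ball when $\varepsilon$ is of order $n^{-5}$.

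**Key words.** self-concordant barriers, monotone variational inequality, polynomial maps, proximal methods, Gaussian smoothing, Newton method, complexity

**AMS subject classifications.** 90C60, 90C51, 90C33, 47H05, 65K15

## 1. Introduction.

Let $X\subset\mathbb R^n$ be closed and convex, and let $F$ be monotone on $X$. The variational inequality (VI) problem asks for $x\in X$ such that $\langle F(x),x-y\rangle\le0$ for all $y\in X$. We call $x\in X$ an *$\varepsilon$-solution* if
$$\langle F(x),x-y\rangle\le\varepsilon\qquad\forall y\in X.\tag{1.1}$$

Suppose that $X$ has an $\eta$-self-concordant barrier. Nesterov and Nemirovskii [14, Chapter 7] showed that $O(\sqrt\eta\log(1/\varepsilon))$ Newton steps suffice when $F$ is *compatible* with the barrier. Compatibility is restrictive: it already fails for $F(x)=x^3$ on $[-1,1]$. The method of [18] avoids it, but solves a generally nonlinear inclusion at each step.

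Monteiro, Sicre, and Svaiter [10] pointed out that even an analytic monotone map may be incompatible. They assumed only that $F'$ is Lipschitz continuous and added a proximal term to the central path equation. Their method solves one linear system per iteration, in place of the linearized VI of [11], and its ergodic complexity has a leading term of order $\eta^{1/6}\varepsilon^{-2/3}$. The optimal exponent for methods that solve linearized VIs has since been found to be $2/5$ [8, 19, 20]. All these bounds are powers of $1/\varepsilon$.

Cutting-plane methods [12] depend logarithmically on $\varepsilon$, but their number of steps is at least proportional to $n$. The polynomial-time algorithm of [17] for convex polynomial programming also rests on such a method.

This paper shows that, for polynomial maps, linear systems give a logarithmic dependence on $\varepsilon$ without compatibility. Let $X$ be compact, let $F$ be an explicitly given polynomial map of degree at most $d$, and let $V\ge\varepsilon$ bound $|\langle F(x),x-y\rangle|$ on $X\times X$. Assume that a point near the analytic center is available, and put
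$$\mathcal L:=\log^2(2n\eta)\,\log(2\eta V/\varepsilon).\tag{1.2}$$
Theorem 5.3 gives the following iteration bounds, where $c$ is an absolute constant:

- $O\big(d^c\,n^{1/3}\sqrt\eta\,\mathcal L\big)$ if $F$ is monotone on $X$;
- $O\big(d^c(\sqrt\eta+n^{1/3})\mathcal L\big)$ if $F$ is monotone on a sufficiently large neighborhood of $X$, for instance on $\mathbb R^n$.

No Lipschitz constant, condition number, or sum-of-squares representation enters. For fixed $d$ and $\eta=O(n)$, both bounds are sublinear in $n$. We know of no published bound for this class that is sublinear in $n$ and logarithmic in $1/\varepsilon$. Since the dependence on $d$ is polynomial, the result also gives a polylogarithmic iteration count for monotone maps that extend holomorphically to a sufficiently large ball (Corollary 5.4).

The method keeps the proximal term of [10], but computes its metric from $F$. It replaces $F$ by a Gaussian average whose Jacobian is stable on unit balls of that metric. The covariance is chosen so that the averaging error is small while the next central point is only $d^{O(1)}\sqrt n$ away. A proximal homotopy then covers a distance $R$ at a cost proportional to $R^{2/3}$, which adds to the cost of the barrier.

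Several ingredients have predecessors.

- The stability property is quasi-self-concordance [2]. Its approximate validity for Gaussian convolutions of convex functions is used in [7].
- The exponent $2/3$ is that of ball-oracle acceleration in convex minimization [3]. Predicting the next proximal point is also the key to [8, 19, 20]. A homotopy that shrinks the initial residual is analyzed in [4].
- Our covariance is an analogue of the Lewis position [9] and the $\ell$-position [5]. The closest algorithmic result is [6], which uses Lewis weights to solve $\ell_p$ regression with $\tilde O_p(n^{(p-2)/(3p-2)})$ linear systems. That bound is better than ours for that problem. It relies on the objective being a sum of powers of affine functions, whereas our maps need not even be gradients.

We do not prove the additive bound under monotonicity on $X$ alone, and we do not claim that the exponent $1/3$ is optimal. Arithmetic is exact, and the constants are large and not optimized.

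Section 2 collects facts on barriers, polynomials, and Gaussian averages. Section 3 states the assumptions and constructs the smoothed map. Section 4 analyzes a procedure that halves a measure of proximity to the central path. Section 5 states the method, proves its iteration-complexity, and draws consequences.

**1.1. Notation.** For $M\succeq0$, let $\|u\|_M:=\langle Mu,u\rangle^{1/2}$. If $M\succ0$, let $\|s\|_M^*:=\|s\|_{M^{-1}}$. For the barrier $h$, we write $\|\cdot\|_x:=\|\cdot\|_{\nabla^2h(x)}$. For a differentiable map $A$, define
$$D_A(x,y):=\langle A(x)-A(y),x-y\rangle,\qquad S_A(x):=\tfrac12\big(A'(x)+A'(x)^T\big),$$
and let $D_h:=D_{\nabla h}$. The vector $\xi$ is standard Gaussian in $\mathbb R^n$, $d\ge1$ is an integer, and $\delta:=1/(4d^2)$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 2. Technical background.

The three subsections below treat barriers, monotone polynomial maps, and Gaussian averages.

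**2.1. Self-concordant barriers.** Let $h$ be an $\eta$-self-concordant barrier for a compact convex set $X$ with nonempty interior. We use the following facts from [13, Chapter 4] and [14, Chapter 2]. We have $\eta\ge1$ and $\nabla^2h\succ0$. For $x,y\in\operatorname{dom}h$,
$$\|\nabla h(x)\|_x^*\le\sqrt\eta,\qquad\langle\nabla h(x),y-x\rangle\le\eta,\qquad|h'''(x)[w,u,u]|\le2\|w\|_x\|u\|_x^2.\tag{2.1}$$
If $x\in\operatorname{dom}h$ and $r:=\|y-x\|_x<1$, then $y\in\operatorname{dom}h$ and
$$(1-r)\|u\|_x\le\|u\|_y\le\|u\|_x/(1-r).\tag{2.2}$$
For all $x,y\in\operatorname{dom}h$, we have $D_h(x,y)\ge r^2/(1+r)$. The same inequality holds for the conjugate of $h$, which is also self-concordant. Hence
$$\max\{\|y-x\|_x,\ \|\nabla h(y)-\nabla h(x)\|_x^*\}\le\sqrt{D_h(x,y)}+D_h(x,y).\tag{2.3}$$
The minimizer $x_c$ of $h$ satisfies $\|y-x_c\|_{x_c}\le\eta+2\sqrt\eta$ on $X$. Also, $\|\nabla h(x)\|_x^*\le1/9$ implies $\|x-x_c\|_x\le1/8$. By (2.2),
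$$\|\nabla h(x)\|_x^*\le1/9\quad\Longrightarrow\quad\|y-x\|_x\le4\eta\quad\forall y\in X.\tag{2.4}$$

**Lemma 2.1.** *If $x,y,z\in\operatorname{dom}h$ and $D_h(x,y)\le1$, then $D_h(y,z)\le7\,(D_h(x,y)+D_h(x,z))$.*

*Proof.* Let $a=D_h(x,y)$ and $b=D_h(x,z)$. Expanding $D_h(y,z)$ about $x$ and using (2.3) gives
$$D_h(y,z)\le a+b+2(\sqrt a+a)(\sqrt b+b)\le a+b+4\sqrt{ab}+4b\le3a+7b.\qquad\square$$

**2.2. Monotone polynomial maps.** Markov's inequality states that a polynomial $g$ of degree at most $d$ satisfies $\max_{[-1,1]}|g'|\le d^2\max_{[-1,1]}|g|$. Outside $[-1,1]$, $|g|$ is at most $\max_{[-1,1]}|g|$ times the modulus of the Chebyshev polynomial $T_d$ [15]. Since $T_d(1+2\delta)\le\cosh(2d\sqrt\delta)=\cosh1$, rescaling shows that $0\le g\le a$ on $[0,1]$ implies
$$|g'|\le d^2a\ \text{ on }[0,1],\qquad-0.3a\le g\le1.3a\ \text{ on }[-\delta,1+\delta].\tag{2.5}$$

Given a center $x_0$ and a matrix $H\succ0$, let $\mathcal W_r:=\{x:\|x-x_0\|_H\le r\}$. The next lemma shows that $D_A$ behaves like the square of a distance, however large the skew-symmetric part of $A'$ may be.

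**Lemma 2.2.** *Let $A$ be a polynomial map of degree at most $d$ that is monotone on $\mathcal W_{2r}$. Let $x,y,z\in\mathcal W_r$ and $D=D_A$. Then:*

(a) $\|y-x\|^2_{S_A(x)}\le d^2D(x,y)$;

(b) $D(y,z)\le7d^2\,(D(x,y)+D(x,z))$;

(c) $\|z-x\|^2_{S_A(y)}\le16d^4\,(D(x,y)+D(x,z))$;

(d) *if $|t|\le1/(15d^3)$ and $y+t(z-x)\in\mathcal W_r$, then*
$$D(y,y+t(z-x))\le224\,d^6t^2\,(D(x,y)+D(x,z)).$$

*Proof.* Let $u=y-x$ and $g(t)=\langle A(x+tu)-A(x),u\rangle$. On $[0,1]$, $g$ is nondecreasing from $0$ to $D(x,y)$. Thus (a) follows from (2.5).

For (b), let $\pi=\delta/(1+\delta)$. Let the random vector $p$ equal $u$ with probability $\pi$ and $-\delta u$ otherwise. Then $\mathbb Ep=0$, $x+p\in\mathcal W_{2r}$, and (2.5) gives
$$\mathbb ED(x,x+p)=\pi\,(g(1)-g(-\delta))\le1.3\,\pi D(x,y).$$
Define $q$ in the same way from $z-x$, independently of $p$. The cross terms in $D(x+p,x+q)$ have mean zero, so
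$$\pi^2D(y,z)\le\mathbb ED(x+p,x+q)=\mathbb ED(x,x+p)+\mathbb ED(x,x+q).$$
Since $1.3/\pi\le7d^2$, (b) follows.

For (c), write $z-x=(z-y)+(y-x)$ and apply (a) and (b).

For (d), let $a$ denote the left-hand side. By the mean value theorem, $a=t^2\|z-x\|^2_{S_A(y')}$ for some $y'$ between $y$ and $y+t(z-x)$. Monotonicity gives $D(y,y')\le a$. Hence (c) and (b) yield
$$a\le112\,d^6t^2\,(D(x,y)+D(x,z)+a).$$
The factor $112d^6t^2$ is at most $1/2$, which proves (d). $\square$

Combining (a) and (b) with (2.3) and Lemma 2.1 gives the following.

**Corollary 2.3.** *Let $A$ be as in Lemma 2.2, let $G=A+\nabla h$, and let $x,y,z\in\mathcal W_r\cap\operatorname{dom}h$. Then*
$$\|y-x\|_{S_G(x)}\le d\sqrt{D_G(x,y)}+D_G(x,y).$$
*If $D_h(x,y)\le1$, then also $D_G(y,z)\le7d^2(D_G(x,y)+D_G(x,z))$.*

**2.3. Gaussian averages.** A Gaussian measure has unbounded support, while our maps may be monotone only on an ellipsoid. Quadrature removes this difficulty.

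**Lemma 2.4.** *Let $Q\succeq0$, and let $p$ be a polynomial of degree at most $d+1$ that is nonnegative on $\{v:\|v\|_Q^2\le8d\operatorname{tr}Q\}$. Then*
$$\mathbb Ep(\xi)\ge0,\qquad|\mathbb E\langle\nabla p(\xi),w\rangle|\le2\sqrt d\,\|w\|\,\mathbb Ep(\xi)\quad\forall w.\tag{2.6}$$

*Proof.* Assume $\|w\|=1$. Choose orthonormal coordinates whose first axis is $w$ and whose other axes diagonalize the restriction of the form $Q$ to $w^\perp$.

The Gauss–Hermite rule with $d+1$ nodes has positive weights and is exact up to degree $2d+1$. Its nodes are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt d$. They therefore lie in $[-2\sqrt d,2\sqrt d]$.

The product rule is exact for $p(v)$ and $v_1p(v)$, and its nodes satisfy $\|v\|_Q^2\le2\sum_iQ_{ii}v_i^2\le8d\operatorname{tr}Q$. Thus $p\ge0$ at every node. Since $\mathbb E\,\partial_1p(\xi)=\mathbb E\,\xi_1p(\xi)$, (2.6) follows. $\square$

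**Corollary 2.5.** *Let $\operatorname{tr}(C^THC)\le1/(512d)$ and $0\preceq U\preceq I$. Then (2.6) holds for each polynomial $p$ of degree at most $d+1$ that is nonnegative wherever $\|Cv\|_H+\|CUv\|_H\le1/4$.*

*Proof.* Take $Q=C^THC+UC^THCU$. On the set in Lemma 2.4,
$$(\|Cv\|_H+\|CUv\|_H)^2\le2\|v\|_Q^2\le16d\operatorname{tr}Q\le1/16.\qquad\square$$

To *average* an inequality between polynomials in $\xi$ will mean to apply this corollary, with $U=0$ unless a matrix $U$ has been specified.

## 3. The main problem and preliminary technical results.

This section states our assumptions. Its first subsection chooses a covariance, and its second studies the resulting smoothed map.

We assume the following.

(C.1) $X\subset\mathbb R^n$ is compact and convex with nonempty interior, and $h$ is an $\eta$-self-concordant barrier for $X$. A point $x^{\rm in}$ with $\|\nabla h(x^{\rm in})\|^*_{x^{\rm in}}\le1/9$ is given.

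(C.2) $F$ is a polynomial map of degree at most $d$, given by its coefficients, and is monotone on $X$.

(C.3) A number $V>0$ is known such that $|\langle F(x),x-y\rangle|\le V$ for all $x,y\in X$.

The point $x^{\rm in}$ does not depend on $F$, and is produced by the usual Phase I procedure [13]. The additive bound needs one more condition.

(C.4) A number $r_X\ge\operatorname{diam}X$ is known, and $F$ is monotone on $\{x:\operatorname{dist}(x,X)\le12r_X\}$.

For $\Sigma\succeq0$, define
$$F_\Sigma(x):=\mathbb EF(x+\Sigma^{1/2}\xi)=\sum_{k\le d/2}\frac1{2^kk!}\Big(\sum_{i,j}\Sigma_{ij}\partial_i\partial_j\Big)^kF(x).$$
An *iteration* is a bounded number of operations of the following kinds:

- an evaluation of $F_\Sigma$ and $F_\Sigma'$;
- a test of membership in $\operatorname{dom}h$, or an evaluation of $\nabla h$ and $\nabla^2h$;
- a product, inversion, or Cholesky factorization of $n\times n$ matrices.

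The formula above only contracts the coefficient tensors of $F$ with $\Sigma$. For fixed $d\ge2$, an iteration therefore costs $O(n^{d+1})$ arithmetic operations, apart from the barrier. This is the order of one direct evaluation of a dense $F$.

For $\mu>0$, let $G_\mu:=\mu F+\nabla h$. This operator is maximal and strictly monotone and has a bounded domain, so it has a unique zero $x(\mu)$ [16, Chapter 12]. We measure proximity to the central path by
$$\mathcal E_\mu(x):=D_{G_\mu}(x,x(\mu))=\langle G_\mu(x),x-x(\mu)\rangle.$$
The method never evaluates $\mathcal E_\mu$. It only maintains an upper bound $B$ on it.

**Definition 3.1.** A quadruple $(x_0,\mu,B,H)$, with $x_0\in\operatorname{dom}h$, $\mu,B>0$, and $H\succ0$, is *regular* if:

(R1) $\mathcal E_\mu(x_0)\le B$;

(R2) $F$ is monotone on $\mathcal W_1$;

(R3) $y\in\mathcal W_{1/8}$ whenever $\|y-z\|_z\le1/20$ for some $z\in\operatorname{dom}h$ with $\mathcal E_\mu(z)\le20B$.

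Until the end of section 4, we fix a regular quadruple and write $A:=\mu F$ and $\bar x:=x(\mu)$. By (R3), $\bar x\in\mathcal W_{1/8}$.

**3.1. Choosing the covariance.** Let $\hat A(x):=A(x)+512dB\,H(x-x_0)$. For an invertible matrix $C$, define
$$b(C):=\mathbb ED_{\hat A}(x_0,x_0+C\xi)=\mathbb ED_A(x_0,x_0+C\xi)+512dB\operatorname{tr}(C^THC).$$
Also define
$$\mathcal K:=\{u:\|u\|_H\le1/8,\ D_A(x_0,x_0+u)\le B\},\qquad\operatorname{rad}(C):=\max_{u\in\mathcal K}\|C^{-1}u\|^2.$$
Note that $\bar x-x_0\in\mathcal K$.

We call $C$ *admissible* if $512dB\operatorname{tr}(C^THC)\le b(C)\le B$. Corollary 2.5 applies to every admissible $C$. We call $C$ *rounded* if it is admissible and $\operatorname{rad}(C)\le2^{15}d^7n$.

Let $\gamma:=\delta/2$ and $\alpha:=\delta B/(12n)$. A *rounding step* maps $C$ to $C_+$, where
$$C_-=\frac C{1+\gamma},\qquad M=C_-^T\,\mathbb ES_{\hat A}(x_0+C_-\xi)\,C_-,\qquad U=(I+M/\alpha)^{-1},\qquad C_+=C_-(I+\delta U).$$
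It shrinks the Gaussian slightly, and then expands it in the directions of small average curvature.

**Proposition 3.2.** *If $C$ is admissible, then so is $C_+$, and*
$$\operatorname{rad}(C_+)\le(1-\delta/2)\operatorname{rad}(C)+(\delta/2)\,30720\,d^7n.\tag{3.1}$$
*Consequently, if $\operatorname{rad}(C)\le\Gamma n$ with $\Gamma\ge1$, then $\lceil8d^2\log\Gamma\rceil$ rounding steps produce a rounded matrix.*

*Proof.* Averaging gives $M\succeq0$, so $0\preceq U\preceq I$. We now average with this $U$. Let $Y$ be either $(1+\gamma)I$ or $I+tU$ with $|t|\le1$, and let $Y'$ be a linear combination of $I$ and $U$. Gaussian integration by parts gives
$$\psi(Y,Y'):=\mathbb E\langle\hat A(x_0+C_-Y\xi),C_-Y'\xi\rangle=\operatorname{tr}\big(C_-^T\,\mathbb ES_{\hat A}(x_0+C_-Y\xi)\,C_-\,YY'\big).$$
The skew part of $\hat A'$ drops out because $YY'$ is symmetric. Hence $\psi(Y,Y')\ge0$ whenever $YY'\succeq0$. Averaging the monotonicity inequality gives, for any two such matrices $Y_1,Y_2$,
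$$\psi(Y_1,Y_1-Y_2)\ge\psi(Y_2,Y_1-Y_2).\tag{3.2}$$

The function $\phi(t):=\psi(I+tU,U)$ is a polynomial of degree at most $d$. It is nondecreasing on $[-1,1]$ by (3.2). Moreover, $\phi(-1)\ge0$ and $\phi(0)=\operatorname{tr}(MU)\le n\alpha$. Applying (2.5) on $[-1,0]$ gives $\phi(\delta)\le1.3\,n\alpha$.

Take $Y_1=I+\delta U$ and $Y_2=(1+\gamma)I$ in (3.2). Since $\psi(Y_2,U)\ge0$ and $\psi(Y_2,I)=b(C)/(1+\gamma)$, we obtain
$$\psi(Y_1,I)\le\frac{b(C)}{1+\gamma}+2\phi(\delta).$$
Therefore
$$b(C_+)=\psi(Y_1,I)+\delta\phi(\delta)\le\frac B{1+\gamma}+3n\alpha=\frac B{1+\gamma}+\frac{\gamma B}2\le B.$$
Averaging also gives $\mathbb ED_A(x_0,x_0+C_+\xi)\ge0$. Thus $C_+$ is admissible.

Next, $I-U\preceq M/\alpha$, and $s\mapsto(1+\delta s)^{-2}$ is $2\delta$-Lipschitz on $[0,1]$. Hence
$$(I+\delta U)^{-2}\preceq(1+\delta)^{-2}I+(2\delta/\alpha)M.$$
Since $(1+\gamma)^2/(1+\delta)^2\le1-\delta/2$, it follows that
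$$\|C_+^{-1}u\|^2\le(1-\delta/2)\|C^{-1}u\|^2+(2\delta/\alpha)\,\mathbb E\|u\|^2_{S_{\hat A}(x_0+C_-\xi)}.$$
For $u\in\mathcal K$, we have $D_{\hat A}(x_0,x_0+u)\le9dB$. Also, $b(C_-)\le b(C)\le B$ by monotonicity. Averaging Lemma 2.2(c) bounds the last expectation by $160d^5B$. This proves (3.1), and the last assertion follows by iterating it. $\square$

**3.2. The smoothed proximal map.** Let $C$ be rounded, and set
$$\tau:=2^{-6},\qquad\theta:=2^{-18}d^{-8},\qquad P:=d\,\theta^{-2}(CC^T)^{-1},\qquad R^2:=2^{15}d^8\theta^{-2}n,\qquad\sigma:=\tau B/R^2.$$
Then $\|\bar x-x_0\|_P\le R$ and $\|\cdot\|_H\le\|\cdot\|_P$. Define
$$\tilde A(x):=\mathbb EA(x+\theta C\xi),\qquad T(x):=\tilde A(x)+\sigma P(x-x_0)+\nabla h(x).$$
Finally, let $Z:=\mathcal W_{1/4}\cap\operatorname{dom}h$ and $\Phi(x):=\mathcal E_\mu(x)+\sigma\|x-\bar x\|_P^2$.

**Proposition 3.3.** *The following statements hold.*

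(a) *For $x,y\in\mathcal W_{1/2}$, we have $0\preceq S_{\tilde A}(y)\preceq e^{2\|y-x\|_P}S_{\tilde A}(x)$ and*
$$|\langle S_{\tilde A}'(x)[w]u,u\rangle|\le2\|w\|_P\|u\|^2_{S_{\tilde A}(x)}.$$

(b) *For $x\in\mathcal W_{1/4}$,*
$$0\le\mathbb ED_A(x,x+\theta C\xi)\le1792\,d^8\theta^2\,(B+D_A(x,\bar x)).$$

(c) *For $x\in Z$,*
$$\langle T(x),x-\bar x\rangle\ge\tfrac12\Phi(x)-\tau B,\qquad D_T(x,\bar x)\le2\Phi(x)+B,\qquad\langle T(x_0),x_0-\bar x\rangle\le2B.$$

*Proof.* (a) Apply Corollary 2.5 to $p(v)=\langle A'(x+\theta Cv)u,u\rangle$ in the direction $(\theta C)^{-1}w$. This gives positive semidefiniteness and the derivative bound. Integration along $[x,y]$ gives the exponential bound.

(b) Average Lemma 2.2(d) for the points $x_0,x,x_0+C\xi$ and $t=\theta$. This gives the upper bound $224d^6\theta^2(D_A(x_0,x)+B)$. By Lemma 2.2(b), $D_A(x_0,x)\le7d^2(B+D_A(x,\bar x))$. The lower bound follows by averaging.

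(c) Let $e:=\tilde A-A$. Let $(y,y')$ be either $(x,\bar x)$ or $(\bar x,x)$, and let $u=y'-y$. For $t=\pm\theta$,
$$0\le\mathbb ED_A(y+\theta C\xi,\,y+tu)=\mathbb ED_A(y,y+\theta C\xi)-t\langle e(y),u\rangle+D_A(y,y+tu).$$
By Lemma 2.2(d), the last term is at most $224d^6\theta^2D_A(x,\bar x)$. Together with (b), this gives
$$|\langle e(y),x-\bar x\rangle|\le2016\,d^8\theta\,(B+D_A(x,\bar x))\le\tfrac\tau2\,(B+\mathcal E_\mu(x)).$$
The three inequalities now follow from $T=G_\mu+e+\sigma P(\cdot-x_0)$, (R1), and
$$\sigma\langle P(x-x_0),x-\bar x\rangle\ge\tfrac\sigma2\|x-\bar x\|_P^2-\tfrac\tau2B.\qquad\square$$

By (a), $\tilde A$ is monotone on $\mathcal W_{1/2}$. Hence Corollary 2.3 applies to $T$ on $Z$.

## 4. A proximal correction procedure.

This section shows how to halve the bound $B$. The first subsection states the procedure and an energy estimate, and the second counts its Newton steps.

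**4.1. The procedure and preliminary results.** Let $g:=T(x_0)$ and $\nu:=\tau\sigma/8$. Let $N$ be the least power of two with $N\ge10^5d^2$ for which
$$\kappa:=20B/N^2,\qquad\omega:=10^8d^4\kappa\qquad\text{satisfy}\qquad\omega\le\min\{1,\nu N\}.$$
Since $B/\nu=8R^2/\tau^2$ and $R^2=2^{51}d^{24}n$,
$$N=O\big(d^2\sqrt B+d^{10}n^{1/3}\big).\tag{4.1}$$
Note that $\omega\le B$. Put $\varepsilon_0:=\sqrt\omega\,N^{-5}$ and $\ell:=\lceil\log_2(7\log_2N)\rceil$.

The correction procedure is as follows.

(0) Set $k=0$, $t_0=0$, and $w_0=0$. List from left to right the intervals of length $1/N$ that partition $[0,1-\tau]$.

(1) If the list is empty, output $x_k$. Otherwise remove its first interval $[t_k,t_k+\lambda]$, and define
$$\Psi(y):=T(y)+\frac\nu\lambda P(y-x_k)-(1-t_k-\lambda)g.$$

(2) Set $\hat y=x_k+\lambda w_k$ and $M_0=S_{\tilde A}(\hat y)+\nabla^2h(x_k)+\sigma P$. Let $y_0$ be the stationary point of
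$$q(y):=\langle M_0(y-x_k),y-x_k\rangle+\frac\nu\lambda\|y-\hat y\|_P^2.$$
Perform $\ell$ Newton steps on $\Psi=0$ from $y_0$. This *trial* succeeds if $y_0,\dots,y_\ell$ are well defined and lie in $Z$, and $\|\Psi(y_\ell)\|^*_{S_T(y_\ell)}\le\varepsilon_0$.

(3.a) If the trial succeeds, set
$$x_{k+1}=y_\ell,\qquad\lambda_{k+1}=\lambda,\qquad t_{k+1}=t_k+\lambda,\qquad w_{k+1}=(x_{k+1}-x_k)/\lambda.$$
Increase $k$ by one and go to step 1.

(3.b) Otherwise put the two halves of the interval, in order, at the front of the list, and go to step 1.

**end**

Two remarks may help. First, the accepted steps are implicit Euler steps for $\nu P\dot x+T(x)=(1-t)g$. That is, with $e_0=0$,
$$T(x_j)+\nu Pw_j=(1-t_j)g+e_j,\qquad\|e_j\|^*_{S_T(x_j)}\le\varepsilon_0.\tag{4.2}$$
Second, a step may be long in the norm $\|\cdot\|_P$. Newton's method only needs the endpoint to be close to the prediction $\hat y$. The relevant size of step $j$ is therefore
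$$\Delta_j:=D_T(x_{j-1},x_j)+\nu\lambda_j\|w_j-w_{j-1}\|_P^2.$$

**Lemma 4.1.** *Let $x_1,\dots,x_k\in Z$ satisfy (4.2), where $w_j=(x_j-x_{j-1})/\lambda_j$, $\lambda_j=t_j-t_{j-1}\ge N^{-2}$, and $t_k\le1-\tau$. Then*
$$\sum_{j\le k}\Delta_j/\lambda_j\le20B,\qquad\Phi(x_k)\le20(1-t_k)B.$$
*The same holds if the bound on the last error $e_k$ is replaced by the condition $\langle e_k,x_k-y\rangle\le0$ for all $y\in Z$.*

*Proof.* For $y\in Z$ and $D=D_T(x_j,y)$, Corollary 2.3 and $\omega\le\min\{1,B\}$ give
$$|\langle e_j,x_j-y\rangle|\le\varepsilon_0(d\sqrt D+D)\le\frac{B+D}{2N^4}.\tag{4.3}$$
For $j=k$, we use only the upper bound on $\langle e_k,x_k-y\rangle$. This proves the last assertion once the first is established.

Subtract the equations (4.2) for $j$ and $j-1$, and take the inner product with $w_j$. Writing $D_j=D_T(x_{j-1},x_j)$, we get
$$\frac{D_j}{\lambda_j}+\frac\nu2\big(\|w_j\|_P^2-\|w_{j-1}\|_P^2+\|w_j-w_{j-1}\|_P^2\big)+\langle g,x_j-x_{j-1}\rangle\le\frac{B+D_j}{N^4\lambda_j}.$$
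Since $\sum_j1/\lambda_j\le N^4$, summation gives
$$\frac12\sum_{j\le k}\frac{\Delta_j}{\lambda_j}+\frac\nu2\|w_k\|_P^2\le E:=\langle g,x_0-x_k\rangle+B.\tag{4.4}$$
In particular, $E\ge0$.

We now take the inner product of (4.2), for $j=k$, with $x_k-\bar x$. Proposition 3.3(c), (4.3), and (4.4) give
$$\langle g,x_k-\bar x\rangle\le3B-E,\qquad\langle e_k,x_k-\bar x\rangle\le\tau B+\tfrac18\Phi(x_k),$$
$$\nu|\langle Pw_k,x_k-\bar x\rangle|\le\frac\sigma8\|x_k-\bar x\|_P^2+\frac{2\nu^2}\sigma\|w_k\|_P^2\le\tfrac18\Phi(x_k)+\tfrac\tau2E.$$
Using the first inequality of Proposition 3.3(c) and $\tau\le1-t_k$, we conclude that
$$\tfrac14\Phi(x_k)\le(1-t_k)(3B-E)+\tfrac\tau2E+2\tau B\le(1-t_k)(5B-E/2).$$
Hence $E\le10B$, and both claims follow. $\square$

The next lemma gives a sufficient condition for a trial to succeed. The procedure does not need to know the point $z$.

**Lemma 4.2.** *Consider a trial with $N^{-2}\le\lambda\le N^{-1}$. It succeeds if some $z\in Z$ satisfies $\mathcal E_\mu(z)\le20B$ and*
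$$\|\Psi(z)\|^*_{S_\Psi(z)}\le2\sqrt\kappa,\qquad D_T(x_k,z)+\frac\nu\lambda\|z-\hat y\|_P^2\le10d^2\kappa.\tag{4.5}$$

*Proof.* Write $J=S_\Psi$, and define
$$|u|:=\omega^{-1/2}\|u\|_{J(z)},\qquad|s|^*:=\omega^{-1/2}\|s\|^*_{J(z)}.$$
Since $\omega\le\min\{1,\nu/\lambda\}$, both $\|u\|_z$ and $\|u\|_P$ are at most $|u|$. By (R3), the ball $\mathcal B=\{y:|y-z|\le1/20\}$ lies in $Z$.

On $\mathcal B$, (2.1), (2.2), and Proposition 3.3(a) give
$$\tfrac12J(z)\preceq J(y)\preceq2J(z),\qquad|\langle J'(y)[a]u,v\rangle|\le5\omega\,|a||u||v|.$$
The second derivative of a map is determined by the symmetric part of its Jacobian, through the identity familiar from Korn's inequality:
$$\langle\Psi''[a,u],v\rangle=\langle J'[a]u,v\rangle+\langle J'[u]a,v\rangle-\langle J'[v]a,u\rangle.$$
Therefore, on $\mathcal B$,
$$|\Psi''(y)[a,u]|^*\le15|a||u|,\qquad|\Psi'(y)^{-1}s|\le2|s|^*.\tag{4.6}$$

Next we locate $y_0$. By (4.5), $D:=D_T(x_k,z)$ and $\|z-\hat y\|_P^2$ are at most $10^{-7}$. So (2.2), (2.3), and Proposition 3.3(a) yield $\frac12S_T(z)\preceq M_0\preceq2S_T(z)$. By Corollary 2.3,
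$$q(z)\le2(d\sqrt D+D)^2+\frac\nu\lambda\|z-\hat y\|_P^2\le80d^4\kappa.$$
Since $y_0$ minimizes $q\ge0$, we have $\|y_0-z\|^2_{J(z)}\le2q(z)$. Thus $|y_0-z|$ and $|\Psi(z)|^*$ are both at most $c_0:=1/200$.

Expand $\Psi(z)$ about $y_0$. By (4.6), $|y_1-z|\le2c_0+15c_0^2\le3c_0$. The step lengths $s_i=|y_{i+1}-y_i|$ therefore satisfy $s_0\le4c_0$, and, as long as the iterates stay in $\mathcal B$,
$$|\Psi(y_{i+1})|^*\le7.5\,s_i^2,\qquad s_{i+1}\le15\,s_i^2.$$
By induction, $s_i\le0.3^{2^i}/15$ and all iterates stay in $\mathcal B$. Hence $|\Psi(y_\ell)|^*\le2^{-2^\ell}\le N^{-7}$.

Finally, $J(z)\preceq2J(y_\ell)\preceq2N^2S_T(y_\ell)$. It follows that $\|\Psi(y_\ell)\|^*_{S_T(y_\ell)}\le\sqrt{2\omega}\,N^{-6}\le\varepsilon_0$. $\square$

**4.2. Iteration-complexity of the procedure.**

**Proposition 4.3.** *The procedure stops after at most $2N$ trials, hence after $O(N\log\log N)$ iterations. Its output $x$ satisfies $\mathcal E_\mu(x)\le B/2$.*

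*Proof.* We first show, by induction over the trials, that every trial with $\lambda=N^{-2}$ succeeds. Consider such a trial, and assume that all earlier accepted steps have length $\lambda_j\ge N^{-2}$.

The sum of $\Psi$ and the normal cone operator of $\mathcal W_{1/4}$ is maximal and strongly monotone [16, Chapter 12]. It therefore has a zero $z\in Z$. Apply the last assertion of Lemma 4.1 with $x_{k+1}=z$. It gives $\mathcal E_\mu(z)\le20B$ and
$$D_T(x_k,z)+\frac\nu\lambda\|z-\hat y\|_P^2=\Delta_{k+1}\le20B\lambda=\kappa.$$
By (R3), $z$ is interior to $\mathcal W_{1/4}$, so $\Psi(z)=0$. The trial succeeds by Lemma 4.2.

Thus the procedure stops, and Lemma 4.1 applies to all its accepted steps. The output satisfies $\mathcal E_\mu(x)\le20\tau B\le B/2$.

It remains to count the trials. Call a failed interval *minimal* if the trials on both its halves succeed. Let such an interval have length $\lambda$, and let its halves produce $x_{k+1}$ and $x_{k+2}$. We claim that
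$$\Delta_{k+1}+\Delta_{k+2}>\kappa.\tag{4.7}$$
Suppose not. Put $z=x_{k+2}$, $a=w_{k+1}-w_k$, and $a'=w_{k+2}-w_{k+1}$. For the failed trial, (4.2) gives
$$\Psi(z)=e_{k+2}-\tfrac\nu2Pa',\qquad z-\hat y=\tfrac\lambda2(2a+a').$$
Since $\frac{\nu\lambda}2(\|a\|_P^2+\|a'\|_P^2)\le\kappa$ and $\varepsilon_0\le\sqrt\kappa$, it follows that
$$\|\Psi(z)\|^*_{S_\Psi(z)}\le2\sqrt\kappa,\qquad\frac\nu\lambda\|z-\hat y\|_P^2\le\tfrac52\kappa.$$
Corollary 2.3 gives $D_T(x_k,z)\le7d^2\kappa$, and Lemma 4.1 gives $\mathcal E_\mu(z)\le20B$. By Lemma 4.2 the trial succeeds, a contradiction. This proves (4.7).

By (4.7), a minimal interval of length $2^{-j}/N$ contributes at least $2^{j+1}N\kappa$ to the sum $\sum_i\Delta_i/\lambda_i\le\kappa N^2$. Minimal intervals do not overlap, so $\sum2^{j+1}\le N$, where the sum runs over all of them.

Every failed interval contains a minimal one. A minimal interval of length $2^{-j}/N$ is contained in $j+1\le2^j$ failed intervals. Hence there are at most $N/2$ failures, and at most $2N$ trials. $\square$

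## 5. The barrier method.

The first subsection states the method and proves its iteration-complexity. The second gives consequences and a comparison with pointwise methods.

**5.1. The method and its iteration-complexity.** The method has two settings.

- **Setting I**, under (C.1)–(C.3):
$$B_1=10^{-5},\qquad B_0=\frac{B_1}{21d^2},\qquad\chi=\sqrt{\frac{B_0}{4\eta}},\qquad H(x)=\nabla^2h(x).$$
- **Setting II**, under (C.1)–(C.4):
$$B_1=21d^2\eta,\qquad B_0=1,\qquad\chi=1,\qquad H(x)\equiv\frac I{(12r_X)^2}+\frac{\nabla^2h(x^{\rm in})}{(96\eta)^2}.$$

Let $\Gamma:=2^{64}d^{31}\eta^2$ and $0<\varepsilon\le V$. The method is as follows.

(0) Apply Newton steps for $h$ to $x^{\rm in}$ until $\|\nabla h(x^{\rm in})\|^*_{x^{\rm in}}\le\sqrt{B_0}/9$. Set $x=x^{\rm in}$ and $\mu=B_0/(2V)$. Choose $C$ with $CC^T=(2^{10}dn\,\nabla^2h(x))^{-1}$.

(1) Replace $\mu$ by $(1+\chi)\mu$ and set $B=B_1$. Set $\underline B=B_0$ if $\mu<2\eta/\varepsilon$, and $\underline B=\min\{B_0,(\varepsilon/(16d^2V))^2\}$ otherwise.

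(2) While $B>\underline B$, perform the following *pass* with the quadruple $(x,\mu,B,H(x))$:

- apply $\lceil8d^2\log\Gamma\rceil$ rounding steps to $C$;
- run the correction procedure and replace $x$ by its output;
- replace $C$ by $\theta C$ and $B$ by $B/2$.

(3) If $\mu\ge2\eta/\varepsilon$, output $x$. Otherwise go to step 1.

**end**

Step 0 takes $O(\log\log(16d))$ iterations, by the quadratic convergence of Newton's method for $h$.

**Lemma 5.1.** *In either setting, the following statements hold.*

(a) *If $\mathcal E_\mu(x)\le B\le B_1$, then $(x,\mu,B,H(x))$ is regular.*

(b) *If $\mathcal E_\mu(x)\le B_0$ and $\mu'=(1+\chi)\mu$, then $\mathcal E_{\mu'}(x)\le B_1$.*

(c) *After step 0, $\mathcal E_\mu(x)\le B_0$.*

*Proof.* (a) In Setting II, (2.4) shows that the $H$-diameter of $X$ is at most $\sqrt2/12<1/8$. This gives (R3), and (C.4) gives (R2).

In Setting I, $\mathcal W_1\subset X$ by (2.2). If $\mathcal E_\mu(z)\le20B$, then Lemma 2.1 gives $D_h(x,z)\le147B$, and (2.3) gives $\|z-x\|_x\le0.04$. Now (R3) follows from (2.2).

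(b) Let $\bar x=x(\mu)$, $\bar x'=x(\mu')$, and $a=D_{G_{\mu'}}(\bar x,\bar x')$. Since $G_{\mu'}(\bar x)=-\chi\nabla h(\bar x)$, (2.1) and (2.3) give
$$a=\chi\langle\nabla h(\bar x),\bar x'-\bar x\rangle\le\min\{\chi\eta,\ \chi\sqrt\eta\,(\sqrt a+a)\}.$$
Thus $a\le\eta$ in Setting II, and $a\le4\chi^2\eta=B_0$ in Setting I. In both settings, $\bar x$ and $\bar x'$ lie in the ellipsoid $\mathcal W_{1/2}$ centered at $x$. In Setting I this follows from Lemma 2.1 and (2.3). Corollary 2.3 then gives $\mathcal E_{\mu'}(x)\le7d^2(2B_0+a)\le B_1$.

(c) By (C.3) and (2.3), $E:=\mathcal E_\mu(x)$ satisfies $E\le B_0/2+(\sqrt{B_0}/9)(\sqrt E+E)$. Since $B_0\le1$, this forces $E\le B_0$. $\square$

**Lemma 5.2.** *At the start of each pass, the quadruple is regular, $C$ is admissible, and $\operatorname{rad}(C)\le\Gamma n$.*

*Proof.* We argue by induction on the passes. Regularity follows from Lemma 5.1 and from Proposition 4.3 applied to the preceding pass.

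In the first pass,
$$(96\eta)^{-2}\nabla^2h(x^{\rm in})\preceq H\preceq\nabla^2h(x^{\rm in}).$$
In Setting II, the upper bound holds because $X$ contains the unit ball of $\|\cdot\|_{x^{\rm in}}$ about $x^{\rm in}$. Hence $\operatorname{tr}(C^THC)\le1/(1024d)$ and $\operatorname{rad}(C)\le\Gamma n$.

On $X$, we have $0\le D_A(x^{\rm in},\cdot)\le2\mu V\le2B_0\le B/2$. Lemma 2.4 with $Q=C^T\nabla^2h(x^{\rm in})C$ transfers these bounds to $\mathbb ED_A(x^{\rm in},x^{\rm in}+C\xi)$. Thus $C$ is admissible.

Now consider a pass with quadruple $(x_0,\mu,B,H)$. By Proposition 3.2, its correction procedure uses a rounded matrix $C$. Mark the data of the next pass by primes. Then $\mathcal E_\mu(x_0')\le B/2$ and $x_0'\in\mathcal W_{1/8}$, and
$$\mu\le\mu'\le2\mu,\qquad B/2\le B'\le21d^2\eta B,\qquad\tfrac12H\preceq H'\preceq2H.$$
Proposition 3.3(b) gives $0\le\mathbb ED_{\mu'F}(x_0',x_0'+\theta C\xi)\le B'/2$. The other term of $b'(\theta C)$ is at most $2\theta^2B'$. So $\theta C$ is admissible for the next pass.

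Let $u\in\mathcal K'$ and $t=1/(85d^4\sqrt\eta)$. Lemma 2.2(b) gives $D_A(x_0,x_0')\le11d^2B$. Applying Lemma 2.2(d) to the points $x_0',x_0,x_0'+u$, we get
$$D_A(x_0,x_0+tu)\le224d^6t^2\,(11d^2B+B')\le B.$$
Thus $tu\in\mathcal K$, and $\|(\theta C)^{-1}u\|^2\le2^{15}d^7n/(\theta t)^2\le\Gamma n$. $\square$

We can now prove the main result.

**Theorem 5.3.** *There is an absolute constant $c$ with the following property. Assume (C.1)–(C.3), let $0<\varepsilon\le V$, and let $\mathcal L$ be as in (1.2).*

(a) *In Setting I, the method outputs an $\varepsilon$-solution after $O\big(d^c\,n^{1/3}\sqrt\eta\,\mathcal L\big)$ iterations.*

(b) *If (C.4) also holds, then in Setting II it outputs an $\varepsilon$-solution after $O\big(d^c(\sqrt\eta+n^{1/3})\mathcal L\big)$ iterations.*

*Proof.* By Lemma 5.2 and Propositions 3.2 and 4.3, a pass with bound $B$ ends with $\mathcal E_\mu(x)\le B/2$. It takes $O(d^2\log\Gamma+N\log\log N)$ iterations, with $N$ as in (4.1).

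Step 1 is executed $O(\chi^{-1}\log(2d\eta V/\varepsilon))$ times. Each execution is followed by $O(\log(B_1/B_0))$ passes, except that the last is followed by $O(\log(2dV/\varepsilon))$ additional ones.

In Setting I, $\chi^{-1}=O(d\sqrt\eta)$, $B_1/B_0=21d^2$, and $N=O(d^{10}n^{1/3})$. This gives the count in (a). In Setting II, $\chi=1$ and $B_1/B_0=21d^2\eta$. The values of $\sqrt B$ following one execution of step 1 sum to $O(d\sqrt\eta)$. This gives the count in (b).

It remains to check the output $x$. Let $\bar x=x(\mu)$ for the final $\mu$, and let $y\in X$. By (2.1),
$$\langle F(\bar x),\bar x-y\rangle=\mu^{-1}\langle\nabla h(\bar x),y-\bar x\rangle\le\eta/\mu\le\varepsilon/2.$$
By (2.3), $x=\bar x+ru$ with $\|u\|_{\bar x}=1$ and $0\le r\le\varepsilon/(8d^2V)$. The polynomial
$$t\mapsto\langle F(\bar x+tu),\bar x+tu-y\rangle$$
has degree at most $d+1$ and is bounded by $V$ on $[-1,1]$. By Markov's inequality, its values at $0$ and $r$ differ by at most $4d^2Vr\le\varepsilon/2$. This proves (1.1). $\square$

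**5.2. Consequences and comparison.** We first return to the analytic maps mentioned in [10].

**Corollary 5.4.** *Assume (C.1), and let $X$ lie in the ball of radius $r$ about the origin. Let $F$ be monotone on $X$ and extend holomorphically to the complex ball of radius $2r$, with $\|F\|\le M$ there. Assume that $r$, $M$, and the Taylor coefficients of $F$ at the origin are available. Then, for $0<\varepsilon\le Mr$, an $\varepsilon$-solution can be found in*
$$O\big(n^{1/3}\sqrt\eta\,\log^{c'}(4n\eta Mr/\varepsilon)\big)$$
*iterations, where $c'$ is an absolute constant.*

*Proof.* By Cauchy's estimates, the Taylor remainder of degree $d$ is at most $m_d:=4M(3/4)^{d+1}$ on the complex ball of radius $3r/2$. Its derivative is then at most $2m_d/r$ in norm on $X$.

Add $(2m_d/r)x$ to the Taylor polynomial. The result is monotone on $X$ and within $3m_d$ of $F$ there. Choose $d=O(\log(4Mr/\varepsilon))$ with $6rm_d\le\varepsilon/2$. Now apply Theorem 5.3(a) with tolerance $\varepsilon/2$ and $V=3Mr$. $\square$

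Because $d$ grows as $\varepsilon$ decreases, the arithmetic cost of an iteration in this corollary is in general only quasi-polynomial.

We make two further remarks. First, Theorem 5.3 applies to the subproblems of high-order methods such as [8, 19, 20] over sets satisfying (C.1). Let $p\ge3$ be odd, let $F$ be monotone on $X$, and let its derivative of order $p-1$ be $L$-Lipschitz there. Add $(M/p!)\|y-x\|^{p-1}(y-x)$ to the Taylor polynomial of degree $p-1$ at $x\in X$. If $M\ge pL$, the resulting map satisfies (C.2) with $d=p$. Thus these subproblems can be reduced to linear systems, as [10] did for the second-order method of [11].

Second, the Gaussian averages cannot be replaced by point evaluations in a deterministic method. The proof uses the standard resisting-oracle argument; compare [1].

**Proposition 5.5.** *Let $X$ be the unit ball of $\mathbb R^n$, with $m:=\lfloor n/2\rfloor\ge2$. Consider a deterministic method that accesses $F$ only by evaluating $F$ and $F'$ at fewer than $m$ points. There is a cubic map, monotone on $\mathbb R^n$ and satisfying (C.3) with $V=108$, for which its output is not an $\varepsilon$-solution for any $\varepsilon<m^{-5}/4$.*

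*Proof.* For orthonormal $q_1,\dots,q_m$, put $s_0=m^{-1/2}$ and $s_i(x)=\langle q_i,x\rangle$. Let
$$f=\frac14\sum_{i=1}^m(s_{i-1}-s_i)^4,\qquad F=\nabla f.$$
Then $\|F\|\le54$ on $X$, and $f$ vanishes at $m^{-1/2}\sum_iq_i\in X$.

We may assume that the queries are $y_1,\dots,y_{m-1}$ and the output is $y_m$. Choose $q_j$ orthogonal to $y_1,\dots,y_j$ and $q_1,\dots,q_{j-1}$. This is possible because $n\ge2m$. It is consistent because the terms with $i>j$ vanish to third order at $y_j$, so the $j$th answer depends only on $q_1,\dots,q_j$.

Since $s_m(y_m)=0$, Jensen's inequality gives $f(y_m)\ge m^{-5}/4$. By convexity, (1.1) fails at $y_m$ for every smaller $\varepsilon$. $\square$

On these instances $\eta=1$. Theorem 5.3 solves them to accuracy $m^{-5}/8$ in $O(n^{1/3}\log^3n)$ iterations. By Proposition 5.5, deterministic cutting-plane methods and the Newton-type methods of [10, 11] need at least $\lfloor n/2\rfloor$ evaluations in the worst case.
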